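# Modular Cycle Resolution: How many concept modules must one edge rewire?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Concept-based Models (F-CMs) merge client graphs into a shared DAG and rebuild only the modules whose parent sets change. The merge requires a cycle-resolution step, which may spread a single edge update across the model. We ask whether any way of resolving cycles avoids this. For $n$ variables, we show that every deterministic memoryless rule that leaves acyclic graphs unchanged must rebuild $\Omega(\sqrt n)$ modules after some edge update. More generally, suppose the rule stays within a factor $\alpha\ge7$ of the smallest repair and forgets its history within $w\le n$ quiet rounds. Then the optimal worst-case number of modules rebuilt per round is $\Theta\big(n/(\alpha w)+\sqrt{n/w}\big)$. The lower bound is topological. It holds on graphs of maximum degree three, reported by three clients who never disagree. As a consequence, we determine the deterministic sensitivity of directed feedback vertex set at every approximation ratio. We also show that randomized memoryless rules cannot have bounded expected cost.

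## 1 Introduction

A model that is maintained over time should respond to a small change in its specification with a small change in its architecture. The F-CMs of Fenoglio et al. [1] are built around this principle. Each concept has its own module, whose inputs are its parents in a shared directed acyclic graph (DAG). When the DAG changes, the server rebuilds only the modules whose parents changed.

Clients, however, do not edit the shared DAG directly. They report graphs on the variables they supervise. The server votes on each pair of variables and then removes any cycles. The vote is local, since changing a report on one pair affects only that pair. Cycle removal has no such guarantee. This raises a question that, to our knowledge, has not been asked: *can cycles be resolved so that one edge update rebuilds only a few modules?*

Locally there is no obstacle, because any repair of the old graph can be patched to fit the new one. We show that these patches cannot be fitted together into a single function of the current reports. The contributions are the following.

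- We determine, up to constants, the **trade-off between rebuilding, accuracy and memory** (Theorem 3.2). Without memory, the best possible cost is $\Theta(\sqrt n)$, and it is $\Theta(n)$ for constant-factor repairs. Constant cost is attainable, but only if history may influence the architecture for $\Omega(n)$ quiet rounds.
- We give a **topological method for sensitivity lower bounds** (Theorem 3.1). It yields tight bounds for deterministic feedback set algorithms at every approximation ratio (Corollary 4.1).
- We show that **randomization does not restore bounded cost** (Theorem 3.3).

## 2 Preliminaries

### 2.1 Graph Aggregation in F-CMs

Each client reports a DAG on a subset of the variables $[n]=\{1,\dots,n\}$, where $n\ge3$. For each pair $\{u,v\}$, the clients that observe both variables choose among $u\to v$, $v\to u$ and no edge by weighted plurality. We call the outcome the *vote graph*. In [1], it is made acyclic by deleting the back edges of a depth-first search.

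Throughout, a *graph* is a directed graph on $[n]$ without loops or 2-cycles. Degree means in-degree plus out-degree. An *edge update* adds, removes or re-orients one edge. The number of modules rebuilt in passing from $G$ to $H$ is the metric
$$d(G,H)=\big|\{v:\mathrm{PA}_G(v)\neq \mathrm{PA}_H(v)\}\big|,$$
where $\mathrm{PA}$ denotes the parent set. If a vote graph $G$ is resolved into a DAG $H$, the nodes counted by $d(G,H)$ are *overruled*.

### 2.2 Feedback Sets

A *feedback vertex set* (FVS) is a set of nodes meeting every directed cycle. Let $\tau(G)$ be its minimum size. An edge update changes $\tau$ by at most one.

Write $G\ominus S$ for $G$ with all edges entering $S$ deleted. If $S$ is an FVS, then $G\ominus S$ is acyclic. Conversely, the overruled nodes always form an FVS. Hence $\tau(G)$ is exactly the least number of nodes that must be overruled. We will also use
$$d(G\ominus S,\,G'\ominus S')\le d(G,G')+|S\triangle S'|. \tag{1}$$

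### 2.3 Problem Setting

A *resolver* receives vote graphs $G_0,G_1,\dots$, where consecutive graphs are equal or differ by one edge update. At round $t$ it outputs a DAG $H_t$, which is a deterministic function of $G_0,\dots,G_t$. It may delete, add or reverse edges, and its computation is unrestricted.

- It has **cost** at most $L$ if $d(H_{t-1},H_t)\le L$ always holds.
- It is **$\alpha$-accurate** if $d(G_t,H_t)\le\alpha\,\tau(G_t)$ always holds. It is **conservative** if $H_t=G_t$ whenever $G_t$ is acyclic. Every accurate resolver is conservative, and being conservative is the same as being $n$-accurate.
- It **settles in $w$ rounds** if there is a map $\pi$ such that $H_t=\pi(G_t)$ whenever $G_{t-w+1}=\dots=G_t$. It is **memoryless** if $w=1$.

Settling means that, after a quiet period, the architecture no longer depends on the order of past reports or on reports since withdrawn. Depth-first search from a fixed node order is conservative and memoryless.

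## 3 Modular Cycle Resolution

We first describe the obstruction, then give the optimal trade-off, and finally consider randomization. Full proofs are in Appendices A–C.

### 3.1 A Topological Obstruction

Every way of resolving cycles can be made to move its repair across a constant fraction of the graph within a few insertions.

**Theorem 3.1 (Sweeping).** *Let $T\ge2$ be a power of two and let $k\geq 1$ be an integer with $961\,Tk\le n$. For every map $\pi$ from graphs to DAGs, there are graphs $G^0,\dots,G^m$ of maximum degree at most three, with $m\le T-1$, such that:*

1. *$G^0$ becomes acyclic after deleting $k$ edges;*
2. *each $G^j$ is obtained from $G^{j-1}$ by adding one edge;*
3. *at least $Tk/16$ nodes are overruled by $\pi$ in at least one $G^j$.*

The idea is to arrange the nodes in $T$ cells around a ring. Each point $x$ of a simplex specifies a graph that can be cut cheaply at the cell where $x$ is largest. Any repair must be dense near some cell in the support of $x$. The KKM lemma gives one point near which the repairs use all cells. A general-position argument ensures that only $T-1$ edges vary near that point.

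### 3.2 The Optimal Trade-off

**Theorem 3.2 (Cost of cycle resolution).** *Let $1\le w\le n$ and $\alpha\ge7$, or let $w=1$ and $\alpha\ge1$. The least cost of an $\alpha$-accurate resolver that settles in $w$ rounds is*
$$\Theta\!\left(\frac{n}{\alpha w}+\sqrt{\frac nw}\right),$$
*with absolute constants. The lower bound holds on graphs of maximum degree three.*

| Requirement | Memoryless | Settles in $w$ rounds | Settles in $n$ rounds |
|---|---|---|---|
| Conservative | $\Theta(\sqrt n)$ | $\Theta(\sqrt{n/w})$ | $\Theta(1)$ |
| 7-accurate | $\Theta(n)$ | $\Theta(n/w)$ | $\Theta(1)$ |

The upper bound combines two mechanisms.

**Padding.** Besides an FVS, the resolver clears the parents of the first $\lambda\tau(G)$ nodes. Once $\tau(G)\ge n/\lambda$, this covers every node, so only changes between small feedback sets affect the output. Padding is wasteful, but the lower bound shows that no other mechanism achieves a better trade-off.

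**Tracking.** With memory, the resolver moves gradually towards a minimum FVS of a recent graph, inserting new nodes before releasing old ones.

### 3.3 Randomized Resolution

A *randomized memoryless resolver* assigns a distribution over DAGs to each graph. It is conservative if it returns every DAG unchanged with probability one. It has *expected cost* at most $L$ if, for every edge update, the two output distributions admit a coupling with $\mathbb E\,d\le L$. Reusing a random seed is one such coupling.

**Theorem 3.3 (Randomized resolvers).** *Every conservative randomized memoryless resolver has expected cost $\Omega\big((\log n)^{1/4}\big)$.*

## 4 Consequences

**The lower bounds need no disagreement between clients.** Apart from isolated nodes, the graphs in Appendices A and C have three fixed classes of nodes, each of which meets every cycle. These are the nodes before, at and after the middle of the paths called strands below.

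Let client $i\in\{1,2,3\}$ observe all nodes outside class $i$ and report the induced subgraph. Each report is a DAG, every pair is observed, and all observers of a pair agree. The vote graph is therefore the intended graph for any positive client weights. Each update used in the proofs changes one edge in one report. Since the reports are determined by the vote graph, the bounds also apply to servers that inspect the reports or the vote margins.

**Depth-first search can rebuild half of the model.** Take nodes $r,v_0,\dots,v_m,u_1,\dots,u_m$, in this order, and triangles $v_{i-1}\to v_i\to u_i\to v_{i-1}$. These triangles are the only cycles. The search deletes from each the edge entering its first visited node, namely $u_i\to v_{i-1}$.

Now add $r\to v_m$, an edge that lies on no cycle. The search enters from the other end and deletes the edges $v_{i-1}\to v_i$ instead. All $n/2$ modules $v_0,\dots,v_m$ are rebuilt. By Theorem 3.2, every memoryless rule with constant-factor accuracy also has linear cost.

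**The bounds transfer to approximation algorithms.** The *sensitivity* of a deterministic algorithm is the largest symmetric difference between its outputs on two graphs that differ by deleting one edge.

**Corollary 4.1.** *For every $\alpha\ge1$, the least sensitivity of a deterministic $\alpha$-approximation algorithm for directed feedback vertex set is $\Theta(n/\alpha+\sqrt n)$. This holds both on general graphs and on graphs of maximum degree three. On the latter, the same holds for feedback arc set.*

## 5 Related works

We build on the aggregation and adaptation steps of F-CMs [1], where the extent of rebuilding is measured empirically. Endriss and Grandi [2] study axiomatic limits on graph aggregation. Wu et al. [3] obtain acyclicity from a high vote threshold when all DAGs share one variable set. With partial views, unanimous votes can already be cyclic. A conservative memoryless resolver is an analogue of the smooth projections of Blocki et al. [4].

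The closest work concerns the sensitivity of approximation algorithms [5]. Yoshida and Zhou [6] prove an $\Omega(\log^*n)$ bound for deterministic matching. Fleming and Yoshida [7] obtain polynomial bounds from PCP constructions. Fleming, Hopkins and Yoshida [8] prove $n^{\Omega(1)}$ bounds for covering problems at ratio $\log^\beta n$, for some $\beta>0$. Yoshida and Zhang [9] use locally testable codes to prove a linear bound for Max E3LIN2 and an $n^{1-O(\varepsilon)}$ bound for $n^{-\varepsilon}$-approximate clique. Kumabe and Yoshida [10] give a randomized upper bound for undirected FVS. The bounds in [7–9] allow randomization, whereas Corollary 4.1 does not. On the other hand, it is tight up to constants at every ratio, and we know of no earlier bound of this kind for directed feedback sets.

Several ingredients come from elsewhere. Topological obstructions to continuous aggregation go back to Chichilnisky [11], and Sperner-type arguments have been applied to deterministic rounding [12]. Using expanders at every scale, with a density argument over intervals, is an idea of Erdős, Graham and Szemerédi [13]. We keep the degree bounded by selecting scales through a Whitney decomposition. Tracking adapts the periodic recomputation of Gupta and Peng [14] and the gradual transformations of Solomon and Solomon [15]. Appendix C uses the two-query decoding structure of the Hadamard code, in the spirit of [9].

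## 6 Conclusions

Modular adaptation of a federated concept model cannot be guaranteed by any conservative rule that depends only on the current reports. It can be guaranteed if the server carries its repair from round to round. Theorem 3.2 gives, up to constants, how long that history must persist.

**Limitations and future work.** The results are worst-case, and their constants are large. They do not contradict the moderate rebuilding observed in [1]. The optimal resolvers call an exact FVS solver; Appendix B gives a polynomial-time memoryless variant with a logarithmic loss. The randomized case is not settled: the optimal expected cost lies between $\Omega((\log n)^{1/4})$ and $O(\sqrt n)$.

## References

[1] D. Fenoglio, A. Casanova, F. De Santis, G. Dominici, J. Schneider, P. Barbiero, G. De Felice, M. Langheinrich, M. Gjoreski. Federated Concept-Based Models: Interpretable models with distributed supervision. arXiv:2602.04093, 2026.

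[2] U. Endriss, U. Grandi. Graph aggregation. *Artificial Intelligence*, 2017.

[3] Y. Wu, Y. Wang, C. Li, C. Ye. Stable causal discovery via directed acyclic graph aggregation. arXiv:2605.18633, 2026.

[4] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.

[5] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SIAM J. Comput.*, 2023.

[6] Y. Yoshida, S. Zhou. Sensitivity analysis of the maximum matching problem. ITCS, 2021.

[7] N. Fleming, Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

[8] N. Fleming, M. Hopkins, Y. Yoshida. Sensitivity and locality lower bounds via low-soundness Label Cover. arXiv:2604.02582, 2026.

[9] Y. Yoshida, Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

[10] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for covering problems. arXiv:2307.08213, 2023.

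[11] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Adv. Math.*, 1980.

[12] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

[13] P. Erdős, R. L. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Comput. Math. Appl.*, 1975.

[14] M. Gupta, R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. FOCS, 2013.

[15] N. Solomon, S. Solomon. Reoptimization via gradual transformations. arXiv:1803.05825, 2018.

[16] B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929.

[17] G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.

## Appendix A. Deterministic lower bounds

### A.1 A chain lemma

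Let $\Delta$ be the simplex of probability vectors indexed by $\mathbb Z_T$. We use the KKM lemma [16] in the following form: *if closed sets $C_c\subseteq\Delta$, $c\in\mathbb Z_T$, are such that every $x\in\Delta$ lies in some $C_c$ with $x_c>0$, then the sets $C_c$ have a common point.*

Let $E$ be a finite set, with a continuous weight $y_e:\Delta\to[0,1]$ for each $e\in E$. Call $A\subseteq E$ *admissible at $x$* if
$$\{e:y_e(x)=1\}\subseteq A\subseteq\{e:y_e(x)>0\}.$$

**Lemma A.1 (Colourful chain).** *Assign to each $A\subseteq E$ a set of colours $\chi(A)\subseteq\mathbb Z_T$. Suppose that whenever $A$ is admissible at $x$, some $c\in\chi(A)$ has $x_c>0$. Then there is a chain $A_0\subset\dots\subset A_m$ of sets admissible at a common point, with $m\le T-1$, $|A_j\setminus A_{j-1}|=1$, and $\bigcup_j\chi(A_j)=\mathbb Z_T$.*

*Proof.* **General position.** Interpolating on a fine triangulation gives continuous piecewise linear functions $z_e$ with $|z_e-y_e|<1/4$.

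For $B\subseteq E$ with $|B|=T$, the image of $\Delta$ under $(z_e)_{e\in B}$ is a finite union of polytopes of dimension at most $T-1$. It is therefore a compact null set in $\mathbb R^B$. Choose $\theta\in(1/3,2/3)^E$ whose restriction to every such $B$ avoids this image. By compactness, there is $\eta\in(0,1/12)$ such that
$$\big|\{e:|z_e(x)-\theta_e|\le\eta\}\big|\le T-1\qquad\text{for all }x\in\Delta. \tag{2}$$

For $s\in(-\eta,\eta)$, put $A(x,s)=\{e:z_e(x)>\theta_e+s\}$. Since $1/4<\theta_e+s<3/4$, this set is admissible at $x$.

**Applying KKM.** Let $p_c(x)$ be the measure of the set of $s\in(-\eta,\eta)$ with $c\in\chi(A(x,s))$. We have $A(x,s)=A(x',s)$ unless $s$ lies between $z_e(x)-\theta_e$ and $z_e(x')-\theta_e$ for some $e$. Hence
$$|p_c(x)-p_c(x')|\le\sum_e|z_e(x)-z_e(x')|,$$
and $p_c$ is continuous.

By hypothesis, $\max_c x_cp_c(x)>0$ for every $x$. Let $\varepsilon>0$ be the minimum of this function on $\Delta$. Applying KKM to $C_c=\{x:x_cp_c(x)\ge\varepsilon\}$ gives a point $x$ with $p_c(x)>0$ for all $c$.

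At this point the sets $A(x,s)$ are nested and together carry every colour. By (2), the largest and smallest differ in at most $T-1$ elements. Refine the chain into single-element steps. The inserted sets lie between admissible sets, so they are admissible. ∎

### A.2 Construction

**Strands and blocks.** A *strand* is a directed path of 961 nodes: 480 *in-ports*, one *middle* node, and 480 *out-ports*, in this order. Each *cell* $c\in\mathbb Z_T$ holds $k$ strands. Any remaining nodes are isolated.

A *block* is a dyadic interval of $\{0,\dots,T-1\}$. For a set $I$ of cells, let $V_I$ be the set of its strands. A *link* is a pair $(I,J)$ of disjoint blocks such that $J$ immediately follows $I$ around the ring and $|J|/|I|\in\{1/2,1,2\}$.

**Wires.** For each link, fix a bipartite graph from $V_I$ to $V_J$, of maximum degree at most 40, with the following property:

> (P) If $U\subseteq V_I$ and $W\subseteq V_J$ each contain at least a quarter of their side, then some edge joins $U$ to $W$.

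Such graphs exist. For two sides of size $N$, a random perfect matching misses a given pair $(U,W)$ with probability at most $(3/4)^{N/4}$. A union of 20 independent matchings therefore violates (P) with probability at most $4^N(3/4)^{5N}<1$. For unequal sides, join the smaller side in this way to each half of the larger.

The edges of these bipartite graphs are *wires*, and $E$ is their disjoint union over all links.

**Ports.** Index the out-ports of a strand by $\mathbb Z_4\times\{1/2,1,2\}\times[40]$. The $r$-th wire of link $(I,J)$ leaving a strand starts at out-port $(\log_2|I|\bmod4,\ |J|/|I|,\ r)$. In-ports are assigned in the same way, using $\log_2|J|\bmod 4$. For $A\subseteq E$, let $G_A$ consist of all strands and the wires in $A$.

**Weights.** With $\mathrm{dist}$ the cyclic distance, define
$$R_x(i)=1+\min_{c}\Big\{\mathrm{dist}(i,c)+T\Big(1-\frac{x_c}{\|x\|_\infty}\Big)\Big\},\qquad R_x(I)=\min_{i\in I}R_x(i).$$
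The function $R_x(i)$ is continuous in $x$ and 1-Lipschitz in $i$. It takes values in $[1,1+T/2]$, and it equals 1 at any cell where $x$ is largest.

Fix a continuous $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[1,3]$ and vanishes outside $(1/2,4)$. A wire $e$ of link $(I,J)$ has weight
$$y_e(x)=\varphi\big(R_x(I)/|I|\big)\,\varphi\big(R_x(J)/|J|\big).$$

### A.3 Analysis

**Lemma A.2 (Sparse and nearly acyclic).** *If $A$ is admissible at $x$, then $G_A$ has maximum degree at most three and becomes acyclic after deleting $k$ edges.*

*Proof.* Call a block *active* if it belongs to the link of a wire in $A$. An active block satisfies $|I|/2<R_x(I)<4|I|$. For $i\in I$ we also have $R_x(I)\le R_x(i)\le R_x(I)+|I|$. Hence
$$R_x(i)/5<|I|<2R_x(i). \tag{3}$$

The sizes of active blocks containing $i$ differ by a factor below 10. Such a block is therefore determined by $\log_2|I|\bmod4$. Each port thus carries at most one wire, which gives the degree bound.

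Let $c$ be a cell where $x$ is largest. By (3), the only block containing $c$ that can be active is $\{c\}$. Delete the $k$ edges entering the middle nodes of cell $c$.

A cycle that visits a strand passes through its middle node, so a remaining cycle avoids cell $c$. It then uses only links that avoid $c$. Each wire of such a link moves strictly forward in the order $c+1,\dots,c-1$, so no cycle remains. ∎

Fix $\pi$. A strand of $G_A$ is *broken* if it contains a node overruled by $\pi(G_A)$, and *intact* otherwise. Every edge whose head lies in an intact strand survives in $\pi(G_A)$.

Let $\chi(A)$ be the set of cells that lie in some cyclic interval $K$ for which at least $1/8$ of $V_K$ is broken.

**Lemma A.3 (Repairs are dense near the support).** *If $A$ is admissible at $x$, then some $c\in\chi(A)$ has $x_c>0$.*

*Proof.* **A ring of links.** Consider the maximal blocks among those with $|I|\le R_x(I)$. Singletons satisfy this inequality and the whole ring does not. These maximal blocks therefore form a partition $\mathcal W$ with at least two parts.

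The dyadic parent $I'$ of $I\in\mathcal W$ has $R_x(I')<2|I|$, so
$$|I|\le R_x(I)\le R_x(I')+|I|<3|I|. \tag{4}$$
For adjacent $I,J\in\mathcal W$ we get $|J|\le R_x(J)\le R_x(I)+|I|<4|I|$. Hence $|J|\le2|I|$, and symmetrically $|I|\le2|J|$. Consecutive blocks of $\mathcal W$ thus form links. By (4), all their wires have weight 1 and belong to $A$.

**Some block is mostly broken.** Suppose that at least half of $V_I$ is intact for every $I\in\mathcal W$. Order the strands by the positions of their middle nodes in a topological order of $\pi(G_A)$. A wire of $A$ from an intact strand $u$ to an intact strand $v$ forces $u<v$.

Let $\mu_I$ be a median intact strand of $V_I$. For consecutive $I,J$, apply (P) to the intact strands $u\ge\mu_I$ of $V_I$ and the intact strands $v\le\mu_J$ of $V_J$. This gives $\mu_I\le u<v\le\mu_J$. Going around the ring yields a contradiction. So more than half of $V_I$ is broken for some $I\in\mathcal W$.

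**That block is near the support.** Choose $c$ with
$$R_x(I)=1+\mathrm{dist}(I,c)+T(1-x_c/\|x\|_\infty).$$
Since $R_x(I)\le1+T/2$, we have $x_c>0$. By (4), $\mathrm{dist}(I,c)<3|I|$. Thus some cyclic interval $K\supseteq I\cup\{c\}$ has $|K|\le4|I|$, and at least $1/8$ of $V_K$ is broken. ∎

**Proof of Theorem 3.1.** By Lemma A.3, Lemma A.1 applies. Put $G^j=G_{A_j}$. Lemma A.2 gives the degree bound and item 1, and item 2 holds by construction.

Let $F$ be the set of strands broken in at least one $G^j$. Every cell lies in a cyclic interval $K$ with $|F\cap V_K|\ge|V_K|/8$. Take a minimal cover of the ring by such intervals. No cell lies in three of them, because the two reaching furthest from it in either direction would cover the third. Hence
$$2|F|\ge\sum_K|F\cap V_K|\ge Tk/8.$$
Each strand of $F$ contains a node overruled in some $G^j$, which proves item 3. ∎

**Proof of the lower bound in Theorem 3.2.** Consider a resolver with cost $L$ and settled map $\pi$. It is conservative, so $L\ge1$. Put $\beta=\min\{\alpha,2L\}$. Let $T$ be the power of two in $[32\beta,64\beta)$, and let $k=\lfloor n/(961T)\rfloor$.

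We claim that $k\le64wL$. We may assume $k\ge1$. Apply Theorem 3.1 to $\pi$, and let $O_j$ be the set of nodes overruled in $G^j$.

**Bound on each step.** Present $G^{j-1}$ for $w$ rounds and then $G^j$ for $w$ rounds. This shows that $d(\pi(G^{j-1}),\pi(G^j))\le wL$. A newly overruled node has changed parents in the input or in the output, so
$$|O_j\setminus O_{j-1}|\le1+wL\le2wL.$$

**Bound on $O_0$.** Accuracy gives $|O_0|\le\alpha k$. Alternatively, start from the DAG of item 1, which the resolver returns unchanged. Add the $k$ missing edges one at a time, and wait $w$ rounds. This gives $|O_0|\le k+(k+w)L$. Together these bounds give $|O_0|\le\beta k+wL$.

**Combining the bounds.** We obtain
$$Tk/16\le\beta k+2TwL\le Tk/32+2TwL,$$
which proves the claim. It follows that
$$n<961\,T(k+1)\le961\cdot64\cdot65\cdot\beta wL.$$
Using $\beta\le\alpha$ gives $L=\Omega(n/(\alpha w))$. Using $\beta\le2L$ gives $L=\Omega(\sqrt{n/w})$. ∎

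## Appendix B. Algorithmic details and analysis

### B.1 Padding

Let $X(G)$ be the lexicographically first minimum FVS of $G$. For an integer $\lambda\ge1$, define
$$P(G)=\{1,\dots,\min(n,\lambda\tau(G))\},\qquad S(G)=X(G)\cup P(G),\qquad\pi_\lambda(G)=G\ominus S(G).$$

**Lemma B.1.** *We have $|S(G)|\le(\lambda+1)\tau(G)$. An edge update changes $S(G)$ by at most $\lambda+2n/\lambda$ nodes.*

*Proof.* The first claim is immediate. If one of the two graphs has $\lambda\tau\ge n$, then its set is $[n]$, and the other set misses at most $\lambda$ nodes. Otherwise both sets $X$ have fewer than $n/\lambda$ nodes, and the sets $P$ differ in at most $\lambda$ nodes. ∎

By (1), $\pi_\lambda$ is a $(\lambda+1)$-accurate memoryless resolver of cost at most $\lambda+2n/\lambda+2$.

**Polynomial time.** Let $\tau^*$ be the optimum of the fractional FVS relaxation. An FVS of size at most $\rho\tau^*$, with $\rho=O(\log n\log\log n)$, can be computed deterministically in polynomial time [17]. Use it in place of $X$. Replace $\tau$ by $\lceil\tau^*\rceil$, which also changes by at most one per update. The same proof gives cost $\lambda+2\rho n/\lambda+2$, which is $O(\sqrt{\rho n})$ for the best $\lambda$.

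### B.2 Tracking

Fix an integer $q\ge9$, write $\tau_t=\tau(G_t)$, and set $Z_0=X(G_0)$. Time is divided into phases, the first starting at round 0. A phase starting at round $t_0$ proceeds as follows.

1. Let $X=X(G_{t_0})$. List the insertions of the nodes of $X\setminus Z_{t_0}$, followed by the deletions of the nodes of $Z_{t_0}\setminus X$.
2. Let $\ell=\max\{1,\lceil|X\triangle Z_{t_0}|/q\rceil\}$.
3. For $1\le i\le\ell$, obtain $Z_{t_0+i}$ by applying the first $qi$ listed operations (or all, if fewer) to $Z_{t_0}$. Then add the heads of all edges created in rounds $t_0+1,\dots,t_0+i$.
4. Start the next phase at round $t_0+\ell$.

**Lemma B.2.** *Each $Z_t$ is an FVS of $G_t$, with $|Z_t|\le5\tau_t+18$ and $|Z_t\triangle Z_{t-1}|\le q+1$. If $\tau_t>18$ for some $t\in[t_0,t_0+\ell]$, then $\ell\le1+6\tau_t/q$.*

*Proof.* During a phase, $Z_t$ contains $Z_{t_0}$ or $X$, so by induction it meets every cycle of $G_{t_0}$. Any other cycle of $G_t$ uses a new edge, whose head lies in $Z_t$. Each round performs at most $q$ operations and adds at most one head.

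Write $\kappa=\tau_{t_0}$. We show by induction over phases that $|Z_{t_0}|\le2\kappa+6$. This holds initially, and it implies
$$\ell\le1+(3\kappa+6)/q\le\kappa/3+2.$$
Therefore
$$|Z_{t_0+\ell}|\le\kappa+\ell\le2(\kappa-\ell)+6\le2\tau_{t_0+\ell}+6,$$
which completes the induction.

Within the phase we have $\tau_t\ge\kappa-\ell$, so $\kappa\le\frac32\tau_t+3$. Hence $|Z_t|\le3\kappa+6+\ell\le5\tau_t+18$. If $\tau_t>18$, then also $3\kappa+6\le6\tau_t$, which gives the bound on $\ell$. ∎

**Proof of the upper bound in Theorem 3.2.** For $w\le5$, a memoryless resolver suffices. If $\alpha<2$, output $G\ominus X(G)$, at cost at most $n$. Otherwise use $\pi_\lambda$ with $\lambda=\min\{\lfloor\alpha\rfloor-1,\lceil\sqrt n\rceil\}$.

For $w\ge6$, take
$$\lambda=\min\big\{\lfloor\alpha\rfloor-6,\ \lceil\sqrt{n/w}\,\rceil\big\},\qquad q=\max\big\{9,\ \lceil24n/(\lambda w)\rceil\big\}.$$
Let $Y_t=X(G_t)$ if $\tau_t\le18$, and $Y_t=Z_t$ otherwise. Output $H_t=G_t\ominus(Y_t\cup P(G_t))$.

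**Accuracy.** Lemma B.2 gives $|Y_t|\le6\tau_t$. The resolver is therefore $(\lambda+6)$-accurate, and $\lambda+6\le\alpha$.

**Cost.** If $\tau_{t-1},\tau_t>18$, then $Y$ changes by at most $q+1$ nodes. Otherwise both values are at most 19, and both sets $Y$ have at most 114 nodes. By (1), the cost is $O(\lambda+q)=O\big(n/(\alpha w)+\sqrt{n/w}\big)$.

**Settling.** Suppose the graph equals $G$ in rounds $t_1,\dots,t_1+w-1$. If $\tau(G)\le18$ or $\lambda\tau(G)\ge n$, the output is $\pi_\lambda(G)$ throughout.

Otherwise, by Lemma B.2, the phase running at $t_1$ and the following phase both end by round
$$t_1+2+12\tau(G)/q\le t_1+2+w/2\le t_1+w-1.$$
The second phase sees only $G$, so it ends with $Z=X(G)$. This value persists while the graph is unchanged. The output at round $t_1+w-1$ is again $\pi_\lambda(G)$. ∎

**Proof of Corollary 4.1.** Given an algorithm of sensitivity $s$, delete the edges it selects, or the edges entering the nodes it selects. The resulting memoryless resolver is conservative and rebuilds at most $s+1$ modules per edge insertion. It satisfies $|O_0|\le\alpha k$, since both optima on $G^0$ are at most $k$. The lower-bound proof in Appendix A uses only these facts, and only on graphs of maximum degree three.

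For the upper bound, output an optimum if $\alpha<6$. Otherwise take $\lambda=\min\{\lfloor\alpha/3\rfloor-1,\lceil\sqrt n\rceil\}$. For FVS, output $S(G)$. For feedback arc set, output the at most $3|S(G)|$ edges entering $S(G)$. Every feedback arc set has at least $\tau(G)$ edges, so Lemma B.1 gives both the ratio and the sensitivity. ∎

## Appendix C. Randomized lower bound

We prove Theorem 3.3. Round the expected cost up to an integer $L$. We may assume that $n$ is large and $L\le\log_2n$. Set
$$D=\lfloor\tfrac12\log_2n\rfloor,\qquad T=2^{15}L^2,\qquad M=16L,\qquad k=D2^D.$$

### C.1 Construction

Strands are now directed paths of three nodes, and a *bundle* is a set of strands. One bundle *feeds* another if every last node of the first has an edge to every first node of the second. The graph has two kinds of bundles.

- For $u\in\{0,1\}^D$ and $i\in\mathbb Z_T$, a *ring bundle* $B(u,i)$ has $D$ strands and feeds $B(u,i+1)$.
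- For each ordered pair $(u,v)$ of hypercube neighbours and all $i,i'\in\mathbb Z_T$, a *connector* has $M$ strands. It is fed by $B(u,i)$ and feeds $B(v,i')$.

This uses $3k(T+T^2M)\le n$ nodes. Any remaining nodes are isolated.

For $s\in\mathbb Z_T^D$, the *$s$-level* of $B(u,i)$ is $i-\sum_js_ju_j\in\mathbb Z_T$. A connector is *on* if it leads from one level to the next. The graph $G_s$ is obtained by deleting the first edge of every strand in the connectors that are not on.

Broken strands are defined as in Appendix A. A bundle is *dead* if all its strands are broken.

### C.2 Analysis

**Lemma C.1.** *For every $s$, the following hold.*

1. *The expected number of broken strands in $G_s$ is at most $2Lk$.*
2. *If $s'$ differs from $s$ in at most one coordinate, the outputs on $G_s$ and $G_{s'}$ admit a coupling with $\mathbb E\,d\le2LTM2^D$.*
3. *For every output and all neighbours $u,v$, either some connector between them is dead, or there are dead bundles $B(u,i)$ and $B(v,i')$ of equal $s$-level.*

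*Proof.* Every cycle passes through all levels. Deleting the first edges of the $k$ ring strands of level 0 therefore gives a DAG, which the resolver returns unchanged. Composing couplings along the $k$ insertions bounds the expected number of overruled nodes by $k+Lk\le2Lk$. This proves item 1.

Changing $s_j$ affects only the $2^D$ ordered pairs in direction $j$. For each of them, at most $2T$ connectors switch. Composing couplings along these at most $2TM2^D$ updates proves item 2.

Suppose item 3 fails. At every level, choose an intact ring strand belonging to $u$ or $v$. Consecutive choices are joined either directly or through an intact strand of a connector that is on. This gives a cycle in the output, a contradiction. ∎

**Proof of Theorem 3.3.** Choose $s$, a coordinate $j$ and a vertex $u$ uniformly and independently. Let $v$ be the neighbour of $u$ in direction $j$. Obtain $s'$ by resampling $s_j$ uniformly. Draw the outputs $(H,H')$ on $(G_s,G_{s'})$ from the coupling of item 2.

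**$H'$ usually has an aligned dead pair.** The edge $\{u,v\}$ is uniform among the $k/2$ hypercube edges and independent of $(s',H')$. By item 1, it carries a dead connector in $H'$ with probability at most
$$\frac{2Lk/M}{k/2}=\frac14.$$
By item 3, with probability at least $3/4$, two bundles $B(u,i)$ and $B(v,i')$ of equal $s'$-level are dead in $H'$.

**$H$ rarely anticipates such a pair.** Let $\Lambda(u)$ be the set of $i$ for which at least half of $B(u,i)$ is broken in $H$. Item 1 gives $\mathbb E|\Lambda(u)|\le4L$, and likewise for $v$. By Markov's inequality, both sets have size at most $64L$ except with probability at most $1/8$.

Given $(s,j,u,H)$, the value $s'_j$ is uniform, because the law of $H$ given $(s,s',j,u)$ depends only on $s$. So each fixed pair $B(u,i),B(v,i')$ has equal $s'$-level with probability $1/T$. Hence $\Lambda(u)\times\Lambda(v)$ contains such a pair with probability at most
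$$\frac18+\frac{(64L)^2}{T}=\frac14.$$

**Combining the bounds.** With probability at least $1/2$, some ring bundle of $u$ or $v$ is dead in $H'$ and less than half broken in $H$. Nodes of ring bundles have the same parents in $G_s$ and $G_{s'}$. In that event, $H$ and $H'$ therefore differ on at least $D/2$ ring nodes belonging to $u$ or $v$.

Each of $u,v$ is uniform and independent of $(H,H')$, so
$$\frac D4\le2\cdot2^{-D}\,\mathbb E\,d(H,H')\le4LTM=2^{21}L^4.$$
Thus $L=\Omega(D^{1/4})=\Omega\big((\log n)^{1/4}\big)$. ∎
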